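# A sharp threshold at 2/π for hybrid algorithms with noisy heuristic Ising solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ising solvers are imperfect in two ways: they implement their couplings with errors, and they return approximate ground states. We determine, up to logarithmic factors, how many spins a hybrid Ising-classical algorithm needs to solve mixed-binary quadratic programs (MBQPs) exactly despite both defects. Suppose that every coupler of an all-to-all solver has Gaussian error of size $\sigma\le 1$, and that the solver attains a fraction $\alpha$ of the perturbed ground-state energy. If $\alpha>2/\pi$, an MBQP of size $s$ can be solved with $\tilde O(s)$ spins and polynomial classical time, even when the errors are as large as the couplings. If $\alpha<2/\pi$, the required number of spins is $\tilde\Theta(s+\sigma^2s^2)$. The lower bounds assume the randomized Exponential Time Hypothesis and allow subexponentially many adaptive calls. Thus either defect alone costs only a polylogarithmic factor, while together they produce a sharp transition from linear to quadratic size. The same construction shows that the running time $2^{O(1/\varepsilon^2)}$ of approximation schemes for dense Max-Cut is essentially optimal.

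## 1 Introduction

Quantum annealers, coherent Ising machines and related devices search for low-energy configurations of a quadratic function of $N$ spins. Their running time is expected to grow rapidly with $N$. Whether a speed-up of the device carries over to an application therefore depends on how many spins the application uses.

Brown, Bernal Neira, Venturelli and Pavone [9] called for a theory of hybrid algorithms that quantifies the classical work, the number of calls and the requirements on the device. They sought algorithms that have polynomial classical complexity and tolerate the heuristic nature of the solver. Their copositive cutting-plane method makes progress whenever the solver finds a certificate of non-copositivity. They left open what to do when it finds none, and whether a complexity barrier is involved. They also identified limited coupling precision as an obstacle.

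These issues lead to one question: *how good must an Ising solver be for a hybrid algorithm to obtain exact answers from it without substantially enlarging the problem?*

**Contributions.** We answer this question for all-to-all solvers with noise level $\sigma$ and approximation ratio $\alpha$. The number of spins needed for a problem of size $s$ is as follows.

| | $0<\alpha<2/\pi$ | $2/\pi<\alpha\le1$ |
|---|---|---|
| no noise | $\tilde\Theta(s)$ | $\tilde\Theta(s)$ |
| constant noise | $\tilde\Theta(s^2)$ | $\tilde\Theta(s)$ |
| any $\sigma\in[0,1]$ | $\tilde\Theta(s+\sigma^2s^2)$ | $\tilde\Theta(s)$ |

The proof has three new components.

1. We reduce arbitrary Label Cover instances to positive semidefinite binary quadratic maximization, with gap $2/\pi$ and linear growth in size.
2. We show how to spread such an objective over all couplers, so that its energy gap exceeds the noise while its ratio is preserved.
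3. We give a classical algorithm that attains any ratio below $2/\pi$ on noisy instances, including indefinite ones, in time $2^{\tilde O(\sqrt N/\sigma)}$. This yields the lower bound.

### 1.1 Related Work

Albash, Martin-Mayor and Hen [1] studied independent Gaussian coupling errors. They argued that, at a fixed error level, the success probability of an otherwise ideal machine decays exponentially. They also estimated that repetition codes [20, 21] need a polynomially growing number of copies. Our encodings instead start from a probabilistically checkable proof (PCP), namely the quasi-linear one of Bafna, Minzer and Vyas [4]. The connection between PCPs and fault tolerance is well known; see [2, 4]. A sparse PCP instance alone does not suffice here, since its energy gap is $\tilde O(N)$ and all-to-all noise moves energies by order $\sigma N^{3/2}$.

The constant $2/\pi$ is familiar for positive semidefinite objectives. It is achieved by semidefinite programming [17], and Briët, Regev and Saket [8] proved that exceeding it is NP-hard. Their proof uses a strongly smooth form of Label Cover and has polynomial blow-up. Ours needs no smoothness. For indefinite objectives, semidefinite programming gives the ratio $\Omega(1/\log N)$ [10], and no constant ratio is efficiently achievable under standard assumptions [3]. Our encoding below the threshold adapts the construction of [3].

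Our algorithm builds on correlation rounding and biased threshold rounding [5, 18]. Jain, Koehler and Risteski [14] analyzed correlation rounding for dense Ising models. For additive error of order $N^{3/2}$, rounding to independent spins uses order $N$ levels of conditioning. We show that order $\sqrt N$ levels suffice if a factor $2/\pi$ is conceded.

**Organization.** Section 2 specifies the model. Section 3 states the results and outlines their proofs. Section 4 concludes. Complete proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation and Terminology

For a symmetric $N\times N$ matrix $J$ with zero diagonal, let
$$H_J(z)=z^\top Jz,\qquad \operatorname{opt}(J)=\max_{z\in\{\pm1\}^N}H_J(z).$$
The physical energy is $-H_J$, and local fields can be represented by one extra spin. A uniformly random configuration has mean value zero, so our ratios measure the gain over random guessing. We call $J$ *admissible* if $|J_{ij}|\le1$ for all $i,j$.

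Unmarked vector norms are Euclidean, and $\kappa=\sqrt{2/\pi}$. The ratio $\alpha$ is fixed throughout. Implicit constants, and the powers of logarithms hidden by $\tilde O$, may depend on $\alpha$ but not on $\sigma$.

**Definition 2.1 (Noisy Heuristic Solver).** An $(\alpha,\sigma)$-*solver* receives a rational admissible $J$. A fresh symmetric matrix $G$ is drawn, with zero diagonal and independent standard normal entries above it. The solver returns $z\in\{\pm1\}^N$ such that
$$H_{J+\sigma G}(z)\ge\alpha\operatorname{opt}(J+\sigma G)$$
with probability at least $2/3$, conditionally on all earlier calls. The probability is over $G$ and the solver's own randomness.

The noise affects every coupler, including those programmed to zero. A *hybrid algorithm* is a randomized classical algorithm that knows $\alpha$ and $\sigma$ and may call the solver adaptively. It must be correct with probability at least $2/3$ for every $(\alpha,\sigma)$-solver.

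We use the randomized Exponential Time Hypothesis (ETH) in the following form: no bounded-error randomized algorithm decides 3SAT with $t$ clauses in time $2^{o(t)}$ [13].

A *Label Cover* instance $\Psi$ is a bipartite multigraph $(U,V,E)$ with a map $\pi_e:[q]\to[q]$ for each edge. Its value $\operatorname{val}(\Psi)$ is the largest fraction of edges $e=(u,v)$ with $\pi_e(\lambda(u))=\lambda(v)$, over labelings $\lambda:U\cup V\to[q]$. We write $M=|E|$, and $d_w\ge1$ for the degree of $w$.

**Theorem 2.2 ([4, Theorem 1.2]).** For every $\delta>0$ there are constants $q,C$ and a polynomial-time map from 3SAT formulas of size $t$ to Label Cover instances with alphabet $[q]$ and $M\le t\log^Ct$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\delta$.

The two alphabets in [4] can be given equal size by duplicating left labels or adding unused right labels.

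### 2.2 Problem Setting

We consider
$$\min\ \{x^\top Qx+2c^\top x:\ Ax=b,\ x\ge0,\ x_j\in\{0,1\}\text{ for }j\in B\},\tag{MBQP}$$
with $n$ variables, $m$ equations, a bounded feasible region, and integer data of at most $L$ bits. Let $\nu$ be $n+m$ plus the number of nonzero coefficients.

We are given a precision $\ell$ such that, if the problem is feasible, some optimum has the form $x=p/p_0$ with $p_0,p_1,\dots,p_n$ nonnegative $\ell$-bit integers. Pure binary problems have $\ell=1$, and a polynomially large $\ell$ always suffices [19]. The *size* of the problem is
$$s=\nu(L+\ell).$$
Up to logarithmic factors, $s$ bounds the cost of checking a proposed solution. To *solve* the problem is to return an optimum or correctly report infeasibility.

## 3 Proposed Methodology

**Theorem 3.1 (Sharp Threshold).** Fix $\alpha\in(0,1]$, and let $\sigma\in[0,1]$ be a rational noise level, which may depend on $s$.

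1. If $\alpha>2/\pi$, a hybrid algorithm solves (MBQP) with $\tilde O(s)$ spins, $O(s\log s)$ calls and polynomial classical time.
2. For every $\alpha$, the same holds with $\tilde O(s+\sigma^2s^2)$ spins.
3. Assume ETH. No hybrid algorithm with classical time $2^{o(s)}$ solves (MBQP) with $o(s)$ spins. If $\alpha<2/\pi$, none does so with $o(s+\sigma^2s^2/\log^3s)$ spins.

We first reduce parts 1 and 2 to the construction of encodings with a large energy gap. We then give one encoding for each side of the threshold. Finally, we prove part 3 by simulating the solver classically.

### 3.1 From Gapped Encodings to Exact Solutions

**Definition 3.2 (Gapped Encoding).** An $(\alpha,\Gamma)$-*encoding* is a randomized polynomial-time map from a 3SAT formula $\phi$ to a rational admissible $J$ of order $N\ge9$ and a rational threshold $\theta$. With probability at least $0.9$, it satisfies
$$\begin{aligned}
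\operatorname{opt}(J)&\le\theta&&\text{if $\phi$ is unsatisfiable},\\
\alpha\operatorname{opt}(J)&>\theta+\Gamma N^{3/2}&&\text{if $\phi$ is satisfiable}.
\end{aligned}$$

> **Algorithm 1** (Decision with a noisy heuristic solver)
> 1. Apply an $(\alpha,4\sigma)$-encoding to $\phi$, obtaining $(J,\theta)$.
> 2. Call the solver three times on $J$.
> 3. Report "satisfiable" if some returned $z$ has $H_J(z)>\theta$, and "unsatisfiable" otherwise.

**Lemma 3.3.** Algorithm 1 is correct with probability at least $3/4$. Moreover, (MBQP) can be solved with polynomial classical time and $O(s\log s)$ runs of Algorithm 1 on formulas of size $\tilde O(s)$.

The proof, in Appendix 5.1, combines a uniform bound on the noise with binary search.

### 3.2 Encoding above the Threshold

For a random vector $a\in\mathbb R^D$ with $\mathbb E\,aa^\top=I$, define
$$\rho(a)=\max_{\|x\|=1}\mathbb E|\langle a,x\rangle|\le1.$$

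**Lemma 3.4 (Gaussian Gap).** A Label Cover instance $\Psi$ determines an efficiently samplable random vector $a$ with $\mathbb E\,aa^\top=I$ and $\|a\|^2\le q^3M$. If $\operatorname{val}(\Psi)=1$, then $\rho(a)=1$. If $\operatorname{val}(\Psi)\le\delta<1$, then $\rho(a)\le\kappa+8\delta^{1/4}$.

*Proof Sketch.* We choose a right vertex and then choose an incident edge independently for each of its labels. A consistent labeling contributes exactly one random sign to $\langle a,x\rangle$. If no labeling is good, $\langle a,x\rangle$ is a sum of independent symmetric terms, each of which is usually negligible. The mean absolute value of such a sum cannot appreciably exceed that of a Gaussian with the same variance. See Appendix 5.2. ∎

**Lemma 3.5 (Flattening).** Suppose that $\mathbb E\,aa^\top=I$ and $\|a\|^2\le R$. Let $K\ge110$ and $P\ge K^4R$ be integers, and put
$$\Lambda=\frac{P^2}{K^2\sqrt{6R\ln P}}.$$
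From $P$ samples of $a$, one can efficiently construct a random admissible $J$ of order $2P$ such that, with probability at least $0.9$,
$$\left|\operatorname{opt}(J)/\Lambda-\rho(a)^2\right|\le 4/K.$$

*Proof Sketch.* The quantity $\rho(a)^2$ is nearly the largest value of $\|\bar a\|^2$ over signed averages $\bar a$ of the samples. We write $\|\bar a\|^2=\max_{\bar g}(2\langle\bar a,\bar g\rangle-\|\bar g\|^2)$ and represent $\bar g$ as a signed sum of random sign vectors. Every coupling is then an inner product with a random vector, so none is unusually large. See Appendix 5.3. ∎

Random embeddings of Euclidean space have been used before in hardness reductions for matrix norms [6]. The term $-\|\bar g\|^2$ is needed here to obtain the ratio $2/\pi$ instead of $\sqrt{2/\pi}$.

**Theorem 3.6.** For fixed $\alpha>2/\pi$ and fixed $\Gamma$, there is an $(\alpha,\Gamma)$-encoding of formulas of size $t$ with $N=\tilde O(t)$.

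*Proof.* Let $\epsilon=(\alpha-2/\pi)/6$. Choose $\delta$ with $(\kappa+8\delta^{1/4})^2\le2/\pi+\epsilon$, and choose $K\ge\max\{110,4/\epsilon\}$. Apply Theorem 2.2, Lemma 3.4 and Lemma 3.5, with $R=q^3M$ and $P=\lceil C'R\ln(2R)\rceil$. For a large enough constant $C'$, we have $P\ge K^4R$ and $3\epsilon\Lambda\ge\Gamma N^{3/2}+5$, where $N=2P$.

Round the entries of $J$ to rationals in $[-1,1]$ with error at most $N^{-2}$. This changes every value of $H_J$ by at most $1$. Choose an integer $\theta$ with
$$1\le\theta-(2/\pi+2\epsilon)\Lambda\le3.$$
On the event of Lemma 3.5, an unsatisfiable formula gives $\operatorname{opt}(J)\le(2/\pi+2\epsilon)\Lambda+1\le\theta$. A satisfiable formula gives
$$\alpha\operatorname{opt}(J)\ge(\alpha-\epsilon)\Lambda-1\ge\theta+3\epsilon\Lambda-4>\theta+\Gamma N^{3/2}.\qquad∎$$

Theorem 3.6 with $\Gamma=4$, together with Lemma 3.3, proves part 1 of Theorem 3.1.

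### 3.3 Encoding below the Threshold

**Theorem 3.7.** For fixed $\alpha>0$ and every $\Gamma\in[0,4]$, there is an $(\alpha,\Gamma)$-encoding of formulas of size $t$ with $N=\tilde O(t+\Gamma^2t^2)$.

*Proof Sketch.* Following [3], we encode labels by Boolean functions, reward agreement of their linear Fourier coefficients, and penalize all other coefficients. Each function value is stored as the average of a block of spins. The gap is then of order $N^2/M$, which exceeds $\Gamma N^{3/2}$ once $N$ is a large multiple of $\Gamma^2M^2$. See Appendix 5.4. ∎

Taking $\Gamma=4\sigma$ proves part 2 of Theorem 3.1.

### 3.4 Classical Simulation below the Threshold

**Theorem 3.8 (Indefinite Rounding).** Let $W$ be a rational symmetric matrix with zero diagonal and $|W_{ij}|\le\mu$, and let $1\le k\le N$ be an integer. In time $N^{O(k)}$ times a polynomial in the input length, a randomized algorithm finds, with probability at least $0.99$, a configuration with
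$$H_W(z)\ge\frac2\pi\operatorname{opt}(W)-\frac{12\mu N^2}{k}.$$

*Proof Sketch.* We solve a sum-of-squares relaxation and condition on fewer than $k$ random spins. This makes the squared covariances small on average. We then use a Gaussian rounding that scales the means and the linear fluctuations by the same factor $\kappa$. Each off-diagonal second moment is multiplied by $2/\pi$, up to an error quadratic in the covariance. See Appendix 5.5. ∎

The noise forces $\operatorname{opt}(J+\sigma G)\ge\sigma N^{3/2}/6$ with high probability, whatever $J$ is. The additive error can therefore be absorbed into the ratio.

**Corollary 3.9.** For $\alpha<2/\pi$ and $0<\sigma\le1$, there is a classical $(\alpha,\sigma)$-solver with running time $\exp O(\sigma^{-1}\sqrt N\log^{3/2}N)$ times a polynomial in the input length.

Appendix 5.6 proves this corollary and deduces part 3 of Theorem 3.1.

### 3.5 Discussion

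**Failure to find a certificate.** Minimizing a quadratic form over the simplex is an instance of (MBQP). Theorem 3.1 therefore supplies a copositivity oracle for the framework of [9] that is reliable for both answers. The guarantee in Definition 2.1 is what makes a failure of the solver informative. Detecting failures of a solver with no guarantee is the instance-checking problem for SAT [7], which we do not address.

**Transfer of speed-ups.** At constant noise, a solver with running time $T(N)$ gives total time $\operatorname{poly}(s)\,T(\tilde O(s))$ above the threshold and $\operatorname{poly}(s)\,T(\tilde O(s^2))$ below it. Under ETH, the classical cost of implementing the solver is consequently $2^{\tilde\Theta(N)}$ above the threshold and $2^{\tilde\Theta(\sqrt N)}$ below it. The matching upper bounds are enumeration and Corollary 3.9.

**Coupling precision.** Parts 1 and 2 use the noise only through the bound (5.1) below. They also hold for adversarial errors of spectral norm at most $2\sigma\sqrt N$. They hold as well if the error comes from rounding each coupling independently and without bias to $\pm1$, since Hoeffding's inequality then gives (5.1) with $\sigma=1$. Above the threshold, one bit per coupler suffices.

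**Dense Max-Cut.** Max-Cut on $n$ vertices can be approximated within $\varepsilon n^2$ in time $2^{O(1/\varepsilon^2)}\operatorname{poly}(n)$ [11, 16]. As noted in [14, Section 2.3], the lower bounds available then left open a running time of $n^{O(1/\varepsilon)}$. Theorem 3.6 closes this gap (Appendix 5.7).

**Corollary 3.10.** Under ETH, there is a constant $C$ such that no randomized algorithm, given a graph and $\varepsilon\in(0,1/2)$, estimates its maximum cut within $\varepsilon n^2$ in time $2^{O(\varepsilon^{-2}/\log^C(1/\varepsilon))}\operatorname{poly}(n)$.

## 4 Conclusions

A solver whose ratio exceeds $2/\pi$ supports exact hybrid optimization at nearly linear size, even with errors as large as its couplings. Below $2/\pi$, under ETH, nearly linear size requires noise $\sigma=\tilde O(s^{-1/2})$. This gives a quantitative trade-off between improving the search heuristic and improving the couplers.

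The results are asymptotic, and their constants are not practical. They assume a guarantee on every programmed instance, which is stronger than good performance on benchmarks. The lower bound uses noise on all couplers and does not apply as stated to sparse hardware.

Two questions remain. One is the behavior at $\alpha=2/\pi$ exactly. The other concerns dense problems, where $s$ is at least of order $n^2$: can such problems be encoded with a number of spins nearly linear in the number of variables?

## 5 Appendix

### 5.1 Proof of Lemma 3.3

For fixed $z$, the variable $H_G(z)$ is centered normal with variance at most $2N^2$. A union bound over configurations gives
$$\Pr\Big[\max_z|H_{\sigma G}(z)|>2\sigma N^{3/2}\Big]\le2(2/e)^N.\tag{5.1}$$
Since $N\ge9$, each call returns, with probability at least $1/2$, a configuration with
$$H_J(z)\ge\alpha\operatorname{opt}(J)-4\sigma N^{3/2}.$$
Suppose the encoding succeeds. Then no call exceeds $\theta$ for an unsatisfiable formula. For a satisfiable formula, all three calls fail with probability at most $1/8$. The total error probability is at most $0.1+1/8<1/4$.

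Next, for an integer $T$, consider the following conditions on nonnegative $\ell$-bit integers $p_0,\dots,p_n$:
$$p_0\ge1,\qquad Ap=p_0b,\qquad p_j\in\{0,p_0\}\ \ (j\in B),\qquad 2^{4\ell}(p^\top Qp+2p_0c^\top p)\le Tp_0^2.$$
Only values of $T$ with $O(L+\ell+\log\nu)$ bits are relevant. The conditions involve $O(\nu)$ arithmetic operations on numbers of this length. With fast multiplication they are checked by a circuit of size $\tilde O(s)$, and hence expressed by a 3SAT formula of size $\tilde O(s)$.

Binary search detects infeasibility or finds the least feasible $T$. Distinct objective values at points $p/p_0$ differ by more than $2^{-4\ell}$, so every solution for that $T$ is optimal. We find one by fixing its $(n+1)\ell$ bits successively. This takes $O(s)$ decisions in total, and we make each by a majority of $O(\log s)$ runs of Algorithm 1. ∎

### 5.2 Proof of Lemma 3.4

**Construction.** Write $x\in\mathbb R^{U\times[q]}$ in blocks $x_u$, and set $f_u=\sqrt{M/d_u}\,x_u$. For a uniform edge $e$ with left endpoint $u(e)$, we have $\mathbb E_e\|f_{u(e)}\|^2=\|x\|^2$.

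Choose $v\in V$ with probability $d_v/M$. For each $j\in[q]$, independently choose a uniform edge $e_j$ at $v$ and independent uniform signs $\epsilon_{j,i}$, $i\in[q]$. Define $a$ by
$$\langle a,x\rangle=\sum_{j=1}^qY_j,\qquad Y_j=\sum_{i:\ \pi_{e_j}(i)=j}\epsilon_{j,i}\,f_{u(e_j)}(i).$$
Each $Y_j$ is a linear functional of norm at most $\sqrt{qM}$, so $\|a\|^2\le q^3M$. Given $v$, the $Y_j$ are independent and symmetric.

Put $p_e(j)=\sum_{i:\pi_e(i)=j}f_{u(e)}(i)^2$. Then
$$S_v:=\mathbb E[\langle a,x\rangle^2\mid v]=\sum_j\mathbb E_{e\ni v}\,p_e(j)=\mathbb E_{e\ni v}\|f_{u(e)}\|^2.$$
Thus $\mathbb E_vS_v=\|x\|^2$, which shows that $\mathbb E\,aa^\top=I$.

**Satisfiable instances.** If $\lambda$ satisfies every edge, let $f_u$ be the standard basis vector indexed by $\lambda(u)$. Then $\|x\|=1$. Moreover, $Y_j=\pm1$ for $j=\lambda(v)$ and $Y_j=0$ otherwise. Hence $\rho(a)=1$.

**Instances of value at most $\delta$.** Fix a unit vector $x$. Let $X=\langle a,x\rangle$ and $T=\delta^{-1/2}$. Call an edge *light* if $\|f_{u(e)}\|^2\le T$. Define
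$$\eta_v=\Pr_{e\ni v}[e\text{ is not light}],\qquad \mu_v=\max_j\ \mathbb E_{e\ni v}\big[p_e(j)\mathbf 1\{e\text{ is light}\}\big].$$
Markov's inequality gives $\mathbb E_v\eta_v\le1/T=\sqrt\delta$.

Give each $v$ a label attaining $\mu_v$. Label each $u$ with $\|f_u\|^2\le T$ at random, so that label $i$ has probability at least $f_u(i)^2/T$. Label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $\mathbb E_v\mu_v/T$. Therefore $\mathbb E_v\mu_v\le T\delta=\sqrt\delta$.

We use the following inequality. If $\psi_j\in[0,2]$ and $\max_j\psi_j\le\beta$, then
$$\prod_j(1-\psi_j)\ge e^{-S}-4\beta,\qquad S=\sum_j\psi_j.\tag{5.2}$$
For $\beta\ge1/2$, the right side is at most $-1$. For $\beta<1/2$, we have $1-\psi_j\ge e^{-\psi_j-\psi_j^2}$. The product is then at least $e^{-S}(1-\beta S)\ge e^{-S}-\beta$.

For $\tau>0$, let $\psi_j=1-\mathbb E[\cos(\tau Y_j)\mid v]$. Since $1-\cos y\le\min\{y^2/2,2\}$,
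$$\sum_j\psi_j\le\tau^2S_v/2,\qquad \max_j\psi_j\le\tau^2\mu_v/2+2\eta_v.$$
By independence and symmetry, $\mathbb E[\cos(\tau X)\mid v]=\prod_j(1-\psi_j)$. Apply (5.2), average over $v$, and use Jensen's inequality with $\mathbb E_vS_v=1$. This gives
$$\mathbb E\cos(\tau X)\ge e^{-\tau^2/2}-(2\tau^2+8)\sqrt\delta.\tag{5.3}$$

As in [12], we now use the identity
$$\mathbb E|X|=\frac2\pi\int_0^\infty\frac{1-\mathbb E\cos(\tau X)}{\tau^2}\,d\tau,$$
whose value for a standard Gaussian is $\kappa$. Let $h=\delta^{1/4}$. The integral over $[0,h]$ is at most $h/2$, because $\mathbb EX^2=1$. The integral over $[1/h,\infty)$ is at most $2h$. By (5.3), the integral over $[h,1/h]$ exceeds its Gaussian counterpart by at most $\sqrt\delta\,(2/h+8/h)=10h$. Hence
$$\mathbb E|X|\le\kappa+\tfrac2\pi\cdot12.5h\le\kappa+8\delta^{1/4}.\qquad∎$$

### 5.3 Proof of Lemma 3.5

The dimension satisfies $D=\mathbb E\|a\|^2\le R$, so $D/P\le K^{-4}$. Draw independent copies $a_1,\dots,a_P$ of $a$ and independent uniform vectors $g_1,\dots,g_P\in\{\pm1\}^D$. For $y,y'\in\{\pm1\}^P$, put
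$$\bar a(y)=\frac1P\sum_iy_ia_i,\qquad \bar g(y')=\frac KP\sum_iy'_ig_i.$$
Define the quadratic form
$$F(y,y')=\frac{2K}{P^2}\sum_{i,j}\langle a_i,g_j\rangle y_iy'_j-\frac{K^2}{P^2}\sum_{i\ne j}\langle g_i,g_j\rangle y'_iy'_j.$$
It has zero diagonal. Since $\|g_i\|^2=D$,
$$F(y,y')=\|\bar a(y)\|^2-\|\bar a(y)-\bar g(y')\|^2+K^2D/P.\tag{5.4}$$

**Size of the couplings.** By Hoeffding's inequality, each inner product appearing in $F$ exceeds $\sqrt{6R\ln P}$ in absolute value with probability at most $2P^{-3}$. There are at most $3P^2/2$ of them. With probability at least $1-3/P$, the matrix $J$ defined by $H_J=\Lambda F$ is therefore admissible. If it is not, output $J=0$.

**The first term of (5.4).** We have
$$\hat\rho:=\max_y\|\bar a(y)\|=\max_{\|x\|=1}\frac1P\sum_i|\langle a_i,x\rangle|.$$
Symmetrization and the contraction principle for the $1$-Lipschitz function $|\cdot|$ each cost a factor of two [15, Lemma 6.3 and Theorem 4.12]. With independent uniform signs $\epsilon_i$, they give
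$$\mathbb E|\hat\rho-\rho(a)|\le4\,\mathbb E\Big\|\frac1P\sum_i\epsilon_ia_i\Big\|\le4\sqrt{D/P}\le4/K^2.$$
With probability at least $1-4/K$, we thus have $|\hat\rho-\rho(a)|\le1/K$. In that case $\hat\rho\le2$ and $|\hat\rho^2-\rho(a)^2|\le3/K$.

**The second term of (5.4).** Fix such samples $a_i$, and let $a^*=\bar a(y^*)$ have norm $\hat\rho$. Put $\xi_i=\langle g_i,a^*\rangle$. For the analysis, choose the signs $y'_i$ independently so that $\mathbb E[Ky'_i\mid g_i]$ is the truncation of $\xi_i$ to $[-K,K]$.

The coordinates of $g_i$ are orthonormal random variables, and $\mathbb E[\xi_ig_i]=a^*$. Bessel's inequality and the bound $(|\xi|-K)_+\le\xi^2/(4K)$ give
$$\big\|\mathbb E[Ky'_ig_i]-a^*\big\|^2\le\mathbb E(|\xi_i|-K)_+^2\le\frac{\mathbb E\xi_i^4}{16K^2}\le\frac{3\hat\rho^4}{16K^2}\le\frac3{K^2}.$$
The vectors $Ky'_ig_i$ are independent, identically distributed, and have squared norm $K^2D$. Hence
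$$\mathbb E\|\bar g(y')-a^*\|^2\le3/K^2+K^2D/P\le4/K^2.$$
With probability at least $1-4/K$ over the $g_i$, some $y'$ therefore has $\|\bar g(y')-a^*\|^2\le1/K$.

On these three events, (5.4) gives
$$\rho(a)^2-4/K\le\max F\le\rho(a)^2+3/K+1/K^2.$$
The total failure probability is at most $8/K+3/P\le0.1$. ∎

### 5.4 Proof of Theorem 3.7

Fix a rational $\delta\in(0,\alpha/5]$ and apply Theorem 2.2. Let $r$ be a positive integer, chosen below. For each vertex $w\in U\cup V$ and each $\omega\in\{\pm1\}^q$, create a block of $rd_w$ spins, and let $f_w(\omega)\in[-1,1]$ be their average. The number of spins is $N=2^{q+1}rM$.

For uniform $\omega$, define
$$\hat f_w(i)=\mathbb E_\omega[f_w(\omega)\omega_i],\qquad h_w=\Big(\mathbb E_\omega\big(f_w(\omega)-\langle\hat f_w,\omega\rangle\big)^2\Big)^{1/2}.$$
Let $\beta_e(x,x')=\sum_ix(i)\,x'(\pi_e(i))$, and consider the quadratic form in the spins
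$$F=\mathbb E_{e=(u,v)}\Big[\beta_e(\hat f_u,\hat f_v)-\frac{2^q}{\delta}(h_u^2+h_v^2)\Big].$$

**Value of $F$.** A satisfying labeling gives $F=1$, by taking $f_w(\omega)=\omega_{\lambda(w)}$.

Suppose instead that $\operatorname{val}(\Psi)\le\delta$. For any configuration,
$$\|\hat f_w\|_\infty\le1,\qquad\|\hat f_w\|_1=\max_\omega\langle\hat f_w,\omega\rangle\le1+2^{q/2}h_w.$$
Put $x_w=\hat f_w/\max\{1,\|\hat f_w\|_1\}$. Then $\|x_w\|_1\le1$ and $\|\hat f_w-x_w\|_1\le2^{q/2}h_w$. Since $|\beta_e(x,x')|\le\|x\|_1\|x'\|_\infty$,
$$\beta_e(\hat f_u,\hat f_v)-\beta_e(x_u,x_v)=\beta_e(\hat f_u-x_u,\hat f_v)+\beta_e(x_u,\hat f_v-x_v)\le2^{q/2}(h_u+h_v).$$
Label the vertices independently, giving $w$ the label $i$ with probability at least $|x_w(i)|$. This shows that $\mathbb E_e\beta_e(x_u,x_v)\le\delta$. Also, $2^{q/2}h-2^qh^2/\delta\le\delta/4$ for every $h$. Hence $F\le2\delta$.

**Size of the couplings.** Write $F=z^\top Zz$ with $Z$ symmetric, and let $\Lambda=\delta Mr^2$.

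We have $h_w^2=2^{-q}f_w^\top\Pi f_w$ for an orthogonal projector $\Pi$, whose entries are at most $1$ in absolute value. An entry of $Z$ between two spins at $w$, including a diagonal entry, thus has absolute value at most
$$\frac{d_w}{M}\cdot\frac1{\delta\,(rd_w)^2}\le\frac1\Lambda.$$
At most $d_u$ edges join $u$ to $v$. An entry between a spin at $u$ and a spin at $v$ thus has absolute value at most
$$\frac{d_u}{M}\cdot\frac{q\,4^{-q}}{r^2d_ud_v}\le\frac1\Lambda.$$
Let $J$ be $\Lambda Z$ with its diagonal set to zero. Then $J$ is admissible and $|H_J-\Lambda F|\le N$.

**Choice of $r$.** Take
$$r=\Big\lceil 2^{q+1}\delta^{-2}+8^{q+1}\delta^{-4}\,\Gamma^2M\Big\rceil,\qquad\theta=3\delta\Lambda.$$
The first term ensures $N\le\delta\Lambda$, and the second ensures $\Gamma N^{3/2}\le\delta\Lambda$. An unsatisfiable formula gives $\operatorname{opt}(J)\le\theta$.

The diagonal of $Z$ is nonpositive, so $H_J\ge\Lambda F$. A satisfiable formula therefore gives
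$$\alpha\operatorname{opt}(J)\ge5\delta\Lambda>\theta+\Gamma N^{3/2}.$$
Finally, $N=O(M+\Gamma^2M^2)=\tilde O(t+\Gamma^2t^2)$. ∎

### 5.5 Proof of Theorem 3.8

**Lemma 5.1.** Let $g$ be standard normal. For each $m\in[-1,1]$, there is a function $\varphi_m:\mathbb R\to[-1,1]$ with
$$\mathbb E\varphi_m(g)=\kappa m,\qquad \mathbb E[g\varphi_m(g)]=\kappa\sqrt{1-m^2},\qquad \operatorname{Var}\varphi_m(g)\le10(1-m^2).$$

*Proof.* We may assume $m\ge0$, by setting $\varphi_{-m}(g)=-\varphi_m(-g)$. Let $h(\tau)=\int_0^\tau e^{-u^2/2}du$. Since $h(3/2)>1$, there is $\tau\in[0,3/2]$ with $h(\tau)=m$. The variable $S=\operatorname{sign}(g+\tau)$ satisfies $\mathbb ES=\kappa m$ and $\mathbb E[gS]=\kappa e^{-\tau^2/2}$.

The function $h(\tau)^2+e^{-\tau^2}$ equals $1$ at zero. Its derivative is $2e^{-\tau^2/2}(h(\tau)-\tau e^{-\tau^2/2})\ge0$. Hence $\lambda:=e^{\tau^2/2}\sqrt{1-m^2}$ lies in $[0,1]$.

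Take $\varphi_m=\lambda S+(1-\lambda)\kappa m$. It has the required range and expectations. Its variance is at most $\lambda^2\le e^{9/4}(1-m^2)\le10(1-m^2)$. ∎

**The relaxation.** Maximize $\tilde{\mathbb E}H_W$ over linear functionals on polynomials of degree at most $2k+2$, taken modulo $z_i^2=1$, subject to
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}p^2\ge0\quad(\deg p\le k+1).$$
This semidefinite program has size $N^{O(k)}$ and value at least $\operatorname{opt}(W)$. Its feasible set is bounded, and the uniform distribution is strictly feasible, with identity moment matrix. We can therefore compute an exactly feasible rational solution with $\tilde{\mathbb E}H_W\ge\operatorname{opt}(W)-\mu$.

**Conditioning.** Let $\chi$ be the indicator polynomial of an assignment to at most $k$ spins. Since $\chi^2=\chi$, we have $\tilde{\mathbb E}\chi\ge0$. If $\tilde{\mathbb E}\chi>0$, the conditional functional $\tilde{\mathbb E}_\chi p=\tilde{\mathbb E}(\chi p)/\tilde{\mathbb E}\chi$ is nonnegative on squares of affine functions. If $\tilde{\mathbb E}\chi=0$, the Cauchy–Schwarz inequality gives $\tilde{\mathbb E}(\chi p)=0$ for every quadratic $p$. Conditioning thus preserves quadratic moments on average.

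For the current conditional functional, write
$$m_i=\tilde{\mathbb E}_\chi z_i,\qquad C_{ij}=\tilde{\mathbb E}_\chi(z_iz_j)-m_im_j,\qquad v_i=1-m_i^2,\qquad\Phi=\sum_{i,j}\frac{C_{ij}^2}{v_j}.$$
The matrix $C$ is positive semidefinite with diagonal $(v_i)$. If $v_j=0$, its $j$th column vanishes, and we interpret the corresponding quotients as zero.

One step of conditioning chooses $j$ uniformly and fixes $z_j=\epsilon\in\{\pm1\}$ with probability $(1+\epsilon m_j)/2$. This changes $m_i$ by $\epsilon C_{ij}/(1+\epsilon m_j)$. Given $j$, the change has mean zero and second moment $C_{ij}^2/v_j$. One step therefore increases $\sum_im_i^2$ by $\Phi/N$ in expectation.

That sum always lies in $[0,N]$. If we stop after a number of steps chosen uniformly from $\{0,\dots,k-1\}$, it follows that
$$\mathbb E\Phi\le N^2/k.\tag{5.5}$$

**Rounding.** Draw jointly Gaussian standard normal variables $g_i$ with correlations $\varrho_{ij}=C_{ij}/\sqrt{v_iv_j}$, taking $g_i$ independent of the others when $v_i=0$. Given these variables, choose the spins independently with means $\varphi_{m_i}(g_i)$.

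Expand $\varphi_{m_i}$ in orthonormal Hermite polynomials, with coefficients $c_{i,l}$. Fix the outcome of the conditioning. For $i\ne j$, Lemma 5.1 gives
$$\mathbb E[z_iz_j]=\sum_{l\ge0}c_{i,l}c_{j,l}\varrho_{ij}^l=\frac2\pi(m_im_j+C_{ij})+\sum_{l\ge2}c_{i,l}c_{j,l}\varrho_{ij}^l.$$
By Cauchy–Schwarz and the variance bound, the last sum has absolute value at most
$$10\varrho_{ij}^2\sqrt{v_iv_j}\le5C_{ij}^2\Big(\frac1{v_i}+\frac1{v_j}\Big).$$
Multiplying by $W_{ij}$ and summing gives $\mathbb EH_W(z)\ge\frac2\pi\tilde{\mathbb E}_\chi H_W-10\mu\Phi$. Now average over the conditioning, and use (5.5) and $k\le N$:
$$\mathbb EH_W(z)\ge\frac2\pi\operatorname{opt}(W)-\frac{11\mu N^2}k.$$

The target value in the theorem is at least $\mu N^2/k$ below this mean. It is at least $-12\mu N^2$, while $H_W\le\mu N^2$ always. One trial therefore reaches the target with probability at least $1/(13k)$. We return the best of $O(k)$ independent trials. Polynomially many bits of precision suffice to sample each trial within total variation distance $1/(100k)$. ∎

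### 5.6 Proofs of Corollary 3.9 and Theorem 3.1(3)

**The noise forces a large optimum.** Let $W=J+\sigma G$. Set $z_1=1$, and successively set $z_i=\operatorname{sign}(S_i)$, where $S_i=\sum_{j<i}W_{ij}z_j$. Then $H_W(z)=2\sum_i|S_i|$.

Given the entries among the first $i-1$ spins, $S_i$ is normal with variance $\sigma^2(i-1)$. Whatever its mean, the bound on its density gives
$$\Pr\big[|S_i|\ge\sigma\sqrt{i-1}/2\big]\ge1-1/\sqrt{2\pi}>0.6.$$
There are $\lfloor N/2\rfloor$ indices with $i-1\ge N/2$. With probability $1-e^{-\Omega(N)}$, at least $N/4$ of them satisfy this inequality. In that case
$$\operatorname{opt}(W)\ge\sigma N^{3/2}/6.\tag{5.6}$$
A union bound also gives $\max_{i,j}|W_{ij}|\le1+\sqrt{6\ln N}\le4\sqrt{\ln N}$ with probability at least $1-1/N$.

**Proof of Corollary 3.9.** Let $\gamma=2/\pi-\alpha$. Sample $G$ and apply Theorem 3.8 with
$$k=\Big\lceil\frac{300\sqrt{N\ln N}}{\gamma\sigma}\Big\rceil.$$
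On the events above, the additive error is at most $0.16\gamma\sigma N^{3/2}$. By (5.6), this is less than $\gamma\operatorname{opt}(W)$. For large $N$, the remaining slack covers the error from sampling the entries of $G$ to accuracy $N^{-3}$. The output thus has ratio at least $\alpha$ with probability at least $2/3$.

If $k>N$, or if $N$ is below a constant depending on $\alpha$, use enumeration instead. In either case the time is $N^{O(k)}$ times a polynomial in the input length. ∎

**Proof of Theorem 3.1(3).** A 3SAT formula with $t$ clauses is a feasibility instance of (MBQP) with $s=O(t)$. For each clause, require the sum of its literals to equal $1+y+y'$, where $y,y'$ are new binary variables.

Suppose that a hybrid algorithm violating part 3 exists. We run it with a classical solver. If $N=o(s)$, enumeration implements each call in time $2^{o(s)}$. If $\alpha<2/\pi$ and $N=o(s+\sigma^2s^2/\log^3s)$, then
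$$\min\big\{N,\ \sigma^{-1}\sqrt N\log^{3/2}N\big\}=o(s),$$
where the second term is infinite if $\sigma=0$. The faster of enumeration and Corollary 3.9 again implements each call in time $2^{o(s)}$.

There are at most $2^{o(s)}$ calls, and the hybrid algorithm must be correct for this solver. We obtain a bounded-error algorithm for 3SAT with running time $2^{o(t)}$, contradicting ETH. ∎

### 5.7 Proof of Corollary 3.10

Apply Theorem 3.6 with $\alpha=1$ and $\Gamma=25$ to a formula of size $t$. It produces $(J,\theta)$ with $N=O(t\log^{C_0}t)$ for some constant $C_0$.

Form a weighted complete graph on the $2N$ vertices $(i,\epsilon)$, where $i\in[N]$ and $\epsilon=\pm1$. Give the edge between $(i,\epsilon)$ and $(j,\epsilon')$ the weight $(1-\epsilon\epsilon'J_{ij})/2\in[0,1]$. For a cut $x\in\{\pm1\}^{2N}$, put $y_i=(x_{i,+}-x_{i,-})/2$. Direct expansion shows that the weight of the cut is
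$$\frac{N^2}2-\frac18\Big(\sum_{i,\epsilon}x_{i,\epsilon}\Big)^2+\frac12y^\top Jy.$$
The function $y^\top Jy$ is multilinear, so its maximum over $[-1,1]^N$ is $\operatorname{opt}(J)$. Taking $x_{i,\epsilon}=\epsilon z_i$ shows that the maximum cut has weight exactly $(N^2+\operatorname{opt}(J))/2$.

Keep each edge independently with probability equal to its weight. By Hoeffding's inequality, every cut is preserved within $2N^{3/2}$, except with probability at most $2\cdot4^Ne^{-4N}$.

Take $\varepsilon=N^{-1/2}$. An estimate within $\varepsilon(2N)^2=4N^{3/2}$ for this unweighted graph determines $\operatorname{opt}(J)$ within $12N^{3/2}$. This decides the formula with bounded error, since the gap exceeds $25N^{3/2}$. The assumed algorithm takes time $2^{O(N/\log^CN)}\operatorname{poly}(N)$, which is $2^{o(t)}$ for $C>C_0$. This contradicts ETH. ∎
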